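# THE FRONTIER BETWEEN THE SWENDSEN-WANG AND METROPOLIS DYNAMICS IN THE LOW TEMPERATURE SEGMENTATION OF BINARY BLOCK IMAGES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We compare the critical constants $m$ and $\overline m$ which govern the Metropolis and Swendsen-Wang dynamics at low temperature, for segmentation energies whose data term has weight $h$. Gaudron proved that $\overline m<m$ for small $h$ and, for nondegenerate data, that $\overline m>m$ for large $h$, with unspecified thresholds. We consider any non constant binary image made of $r\times r$ blocks of a square grid, with the Hamming data term. For $40/r\le h<1/2$ we compute both constants, exactly or within one unit, and a geometric criterion decides which is smaller. We also give images for which $\overline m<m$ on the whole interval $0\le h\le 1/3$, although the ground state is non constant on most of it. This answers a question of Gaudron. The leading terms of our formulas persist under independent pixel noise when $h$ is small enough in terms of the image size.

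## INTRODUCTION

A segmentation can be computed by running a Markov chain whose equilibrium law concentrates, at low temperature, on the minima of an energy. The Metropolis dynamics relabels one pixel at a time. The dynamics of Swendsen and Wang (1987) can relabel a whole region at once, and one would like to know on which images this helps.

We consider the energies

$$U(\sigma)=\sum_{<i,j>}\delta_{\sigma_i\ne\sigma_j}+hD(\sigma),\qquad D(\sigma)=\sum_{i\in S}D_i(\sigma_i),$$

where

- $S$ is a finite set of sites, and the first sum runs over the bonds of a graph on $S$;
- $\sigma\in\{1,\dots,L\}^S$ is an image of labels;
- $D_i\ge0$ measures the disagreement with the data at $i$, and $h\ge0$ is its weight.

As the inverse temperature $\beta$ tends to infinity, the two relaxation times are $e^{\beta m+o(\beta)}$ and $e^{\beta\overline m+o(\beta)}$. Gaudron (1997, Proposition 3.1) showed that $\overline m<m$ for $h$ below some $h_0$. She also showed that $\overline m>m$ for $h$ above some $h_1$, if $D$ has a unique and non constant minimizer. Her proof does not locate the frontier between the two regimes. She asked whether $[0,h_0]$ can contain a value of $h$ with a non constant ground state, and her experiments produced no such case.

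We determine this frontier for binary images $R$ made of $r\times r$ blocks of a square grid, when $D$ is the Hamming distance to $R$ and $40/r\le h<1/2$. Give a connected region of $R$ the type 1 if it contains a corner of the grid, 2 if it meets the border but contains no corner, and 4 otherwise. Call it dominant if its area is at least the total area of the adjacent regions. Let $\kappa$ be the largest type, and $\overline\kappa$ the largest type of a non dominant region (or 1 if there is none). Theorem 3.1 gives

$$m=\kappa/h+O(1),\qquad \overline m=\overline\kappa/h+O(1),$$

with exact values for the types 1 and 4. It also shows that $\overline m<m$ if $\overline\kappa<\kappa$, and that $\overline m>m$ otherwise. In the second case one may take $h_1=40/r$, for $r\ge80$. Theorem 3.2 answers Gaudron's question positively. Theorem 4.1 extends the leading terms to noisy $N\times N$ block images when $h^5N^4\log N\to0$.

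Later work on the Swendsen-Wang dynamics addresses other regimes. Ullrich (2013) bounds its spectral gap from below by a multiple of the single site gap, without external field. Guo and Jerrum (2018), Feng *et al.* (2023) and Chen *et al.* (2026) prove rapid mixing for the Ising model when the field vanishes or favours the same label everywhere, so that a constant image is a ground state.

The closest results concern nucleation in a uniform field. For Metropolis, the bulk barrier is due to Neves and Schonmann (1991), and nucleation at a corner to Cirillo and Lebowitz (1998). Our path along a side imitates the anisotropic growth of Kotecký and Olivieri (1993). Martinelli *et al.* (1991) analysed droplets under the Swendsen-Wang dynamics. Baldassarri *et al.* (2026) treat Metropolis for a prescribed pattern of site preferences. We claim no novelty for the cost of one droplet in a uniform field, nor for the methods of reference paths and isoperimetry at fixed area (Ben Arous and Cerf (1996), Bovier and den Hollander (2015)). The new work is the control of moves which relabel large clusters when the field takes both signs.

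## 1. Description of the two energy landscapes

Let $n(\sigma)$ be the set of bonds whose endpoints have different labels. The Swendsen-Wang dynamics of Gaudron (1997, Definition 1.5) lives on $X=\{(\sigma,n):n\supset n(\sigma)\}$. One step may replace either component by any value which keeps the pair in $X$. Its potential is $\overline U(\sigma,n)=|n|+hD(\sigma)$. Let $\Phi(x,y)$ be the minimum, over the paths from $x$ to $y$, of the largest value of $\overline U$ on the path. Then

$$\overline m=\max_{x\ne y}\big(\Phi(x,y)-\overline U(x)-\overline U(y)+\overline U_{min}\big).\tag{1.1}$$

The constant $m$ is defined likewise, with $U$ and single site changes. The spectral gaps are $e^{-\beta m+o(\beta)}$ and $e^{-\beta\overline m+o(\beta)}$ (Holley and Stroock (1988), Gaudron (1997, Section 2)). Our proofs use only (1.1).

DEFINITION 1.1. The *level* of a move between two images is

$$H(\sigma,\rho)=|n(\sigma)\cup n(\rho)|+h\max(D(\sigma),D(\rho)).$$

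The *SW-cost* of a sequence of images $(\sigma_j)$ is $\max_jH(\sigma_{j-1},\sigma_j)-U(\sigma_0)$. If each step changes one site, its *M-cost* is $\max_jU(\sigma_j)-U(\sigma_0)$. A path without steps has cost zero.

LEMMA 1.2. *Fix a ground state $\sigma^*$. Then $m$ (resp. $\overline m$) is the least $b$ such that every image is joined to $\sigma^*$ by a path of M-cost (resp. SW-cost) at most $b$.*

*Proof.* Let $x^*=(\sigma^*,n(\sigma^*))$ and $b=\max_y(\Phi(y,x^*)-\overline U(y))$. Clearly $\overline m\ge b$. Passing through $x^*$ gives $\Phi(x,y)\le\max(\overline U(x),\overline U(y))+b$, so $\overline m\le b$. The same argument settles the case of $m$.

Since $(\sigma,n)$ descends in one step to $(\sigma,n(\sigma))$, only states of the latter form matter in $b$. A step from $(\sigma,n)$ to $(\rho,n)$ requires $n\supset n(\sigma)\cup n(\rho)$, so one of its ends has potential at least $H(\sigma,\rho)$. The choice $n=n(\sigma)\cup n(\rho)$ attains this value. $\square$

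Given a budget $b$, we say that $\sigma$ *leads to* $\rho$ if $U(\rho)\le U(\sigma)$ and some path from $\sigma$ to $\rho$ has SW-cost at most $b$. This relation is transitive. An image is *terminal* if it leads to no image of smaller energy. Every image leads to a terminal one, and a terminal image leads only to terminal ones. Hence $\overline m\le b$ as soon as every terminal image leads to $\sigma^*$.

PROPOSITION 1.3. *On a graph of maximal degree $\Delta$, we have $\overline m\le m+\Delta$ for all $L$, $D$ and $h$.*

*Proof.* If $\sigma$ and $\rho$ differ at one site, $|n(\sigma)\cup n(\rho)|$ exceeds each of $|n(\sigma)|$ and $|n(\rho)|$ by at most $\Delta$. The SW-cost of a single site path thus exceeds its M-cost by at most $\Delta$. $\square$

NOTATION 1.4. From now on $S=\{1,\dots,N\}^2$, with nearest neighbour bonds and free boundary. A *line* is a row or a column, and a *segment* is a set of consecutive sites of a line. For $A\subset S$, the set of bonds with exactly one endpoint in $A$ is denoted $\partial A$.

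Except in Proposition 2.6, there are two labels. An image is identified with its set $A$ of black sites, and for a given image $R$,

$$D(A)=|A\triangle R|,\qquad U(A)=|\partial A|+h|A\triangle R|.$$

Statements about black regions also hold for white ones. If $A'$ is obtained by changing one site which has $d$ neighbours of its own colour in $A$, then

$$H(A,A')=|\partial A|+d+h\max(D(A),D(A')).\tag{1.2}$$

DEFINITION 1.5. Let $r$ divide $N$, and tile $S$ by $r\times r$ *blocks*. A *block image* is a non constant image $R$ which is constant on each block. Its *regions* are the connected components of $R$ and of $S\setminus R$.

A region has *type* 1 if it contains a corner of $S$, type 2 if it meets the border but contains no corner, and type 4 otherwise. Let $\nu(C)$ be the total area of the regions adjacent to a region $C$. We call $C$ *dominant* if $|C|\ge\nu(C)$.

We denote by $\kappa(R)$ the largest type of a region. We denote by $\overline\kappa(R)$ the largest type of a non dominant region, with $\overline\kappa(R)=1$ if there is none.

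## 2. Bounds on the convergence rates

### 2.1. Critical droplets

NOTATION 2.1. To $\kappa=1,2,4$ we attach $(\alpha,\gamma)=(1,1),(1,2),(2,2)$, so that $\kappa=\alpha\gamma$. For $0<h\le\alpha$, let $\ell$ be the least integer $\ell\ge2$ with $h\ell\ge\alpha$. Then $h(\ell-1)\le\alpha$. Set

$$k=\frac\gamma\alpha\,\ell(\ell-1)+1,\qquad p=\gamma(2\ell-1)+\alpha,\qquad \Gamma_\kappa=p-hk,$$

$$\Gamma_\kappa^+=\Gamma_\kappa+\delta_{\kappa=2},\qquad G_\kappa=\Gamma_\kappa+\min(2,hk).$$

For $h>\alpha$, set $k=0$ and $G_\kappa=\alpha+\gamma$. In all cases let $t=\min(h,1/2)$.

For $h\le\alpha$, writing $x=\ell-\alpha/h\in[0,1]$, we obtain

$$\Gamma_\kappa=\frac\kappa h+\alpha-h+\frac\gamma\alpha\,h\,x(1-x).\tag{2.1}$$

If $h<1/2$, or if $\kappa=2$ and $h\le1$, then $hk\ge2$ and $G_\kappa=\Gamma_\kappa+2$. From $\ell<\alpha/t+1$ we also get, for every $h>0$,

$$k\le6/t^2,\qquad G_\kappa+hk\le11/t.\tag{2.2}$$

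### 2.2. Upper bounds

LEMMA 2.2. *Let $J\subset R$ be a segment whose translate to an adjacent parallel line lies in $A$. Let $c=2$; if $J$ contains an end of its line, we may also take $c=1$. If $h\le c$, the sites of $J\setminus A$ can be added one at a time with M-cost at most $c-h$. If $h\le1$, this path has SW-cost at most $c+2-h$. If $h|J|\ge c$, then $U(A\cup J)\le U(A)$.*

*Proof.* Fill $J$ from one end, chosen at the end of the line if $c=1$. The first site of $J$ has a black neighbour and at most $c+1$ white ones, so adding it raises $U$ by at most $c-h$. Each later site has two black neighbours when it is added, so it lowers $U$ by at least $h$. With (1.2), this gives both costs. It gives the last claim if $J\cap A=\emptyset$. Otherwise, fill $J$ outwards from a black site: every addition then lowers $U$. $\square$

Write $F(B)=|\partial B|-h|B|$.

LEMMA 2.3. *Fix $\kappa$ and $0<h\le\alpha$. Let $Q\subset R$ be one of the following sets.*

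*(a) A rectangle with at least $2\ell$ rows and $\ell$ columns, and with $F(Q)\le0$. Its left side lies on the border if $\kappa\le2$, and so does its top side if $\kappa=1$.*

*(b) A region of type at most $\kappa$ of a block image with $r\ge40/t$.*

*Then $U(A\cup Q)\le U(A)$ for every $A$. The sites of $Q\setminus A$ can be added one at a time with M-cost at most $\Gamma_\kappa^+$ and, if $h\le1$, with SW-cost at most $\Gamma_\kappa^++2$.*

*Proof.* (a) Let $P\subset Q$ be a rectangle with $\alpha'$ vertical and $\gamma'$ horizontal sides off the border. If $B\subset P$ meets $a$ rows and $b$ columns, then $F(B)\ge\alpha'a+\gamma'b-hab$. This expression is affine in each variable, so $F(B)\ge\min(0,F(P))$. The inequality $|\partial(A\cup P)|+|\partial(A\cap P)|\le|\partial A|+|\partial P|$ now yields

$$U(A\cup P)-U(A)\le F(P)-F(A\cap P)\le F(P)^+.\tag{2.3}$$

In particular $U(A\cup Q)\le U(A)$.

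Grow $P$ from the top left site of $Q$, through the sizes (rows, columns)

$$(1,1),(1,2),(2,2),\dots,(\ell-1,\ell),(\ell,\ell),(\ell+1,\ell),\dots,(2\ell,\ell).$$

Then add the remaining columns, and finally the remaining rows. At size $(a,b)$ we have $F(P)\le g(a,b):=\alpha a+\gamma b-hab$. The first site has M-cost at most $\alpha+\gamma-h\le\Gamma_\kappa$, and SW-cost at most $\alpha+\gamma$. Lemma 2.2 applies with $c=\alpha$ to each new row, and with $c=\gamma$ to each new column.

Since $h(\ell-1)\le\alpha\le h\ell$, the function $g$ is non decreasing along this sequence up to $(\ell-1,\ell)$, and non increasing afterwards. Also $g(j,j)+\gamma\le g(j,j+1)+\alpha$ for $j<\ell$. By (2.3), the M-cost is at most

$$\max\big(g(\ell-1,\ell)+\alpha,\ g(2\ell,\ell)^++\gamma\big)-h,\tag{2.4}$$

and for $h\le1$ the SW-cost is at most this number plus 2. If $\alpha=\gamma$, (2.4) equals $\Gamma_\kappa$. If $\kappa=2$, we have $g(2\ell,\ell)^+\le g(2\ell-2,\ell)$ and

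$$g(\ell-1,\ell)-g(2\ell-2,\ell)=(\ell-1)(h\ell-1)\le1.$$

So (2.4) is at most $g(2\ell-2,\ell)+2-h=\Gamma_2+1$.

(b) After a symmetry of the square, some block of the region satisfies (a). Fill it first. Then fill each other block from an adjacent filled one, by segments of length $r$. By Lemma 2.2, no segment raises the energy, and each has M-cost at most $2-h\le\Gamma_\kappa$. For $h\le1$ each has SW-cost at most $4-h$. $\square$

The next lemma disposes of partly filled regions at a bounded cost.

LEMMA 2.4. *Let $0<h\le1$ and $\lambda=\lceil2/h\rceil$. Let $C\subset R$ contain no corner of $S$. Assume that $C$ is a region of a block image with $r\ge\lambda$, or a rectangle with sides at least $\lambda$. Let $A$ be terminal for a budget $b\ge4$. If $A$ does not lead to $A\cup C$, then every component of $A\cap C$ is adjacent to $A\setminus C$. If moreover $C$ is a rectangle, these components are rectangles with sides less than $\lambda$.*

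*Proof.* When $C$ is a rectangle, regard it as a single block.

No site of $C\setminus A$ has two black neighbours, since adding it would lower $U$ at SW-cost at most 2. Hence, for every rectangle $T\subset C$, the components of $A\cap T$ are rectangles. Indeed, a black rectangle with a black neighbour in $T$ extends by a whole side.

Suppose that $A\cap C$ contains a segment of $\lambda$ sites. It lies in a rectangle $T\subset C$ made of one or two blocks. Fill its translates across $T$, then the rest of $T$ by perpendicular segments, then the other blocks. All these segments have length at least $\lambda$, so $A$ leads to $A\cup C$ by Lemma 2.2. There is therefore no such segment, which proves the last assertion.

Suppose now that a component $B$ of $A\cap C$ is not adjacent to $A\setminus C$. If $B$ avoids the border, let $J$ be a maximal segment of its highest row. Otherwise we may assume that $B$ meets the bottom side of $S$. Let $T$ be the maximal horizontal row of blocks of $C$ containing a contact site. The component of this site in $A\cap T$ is a rectangle of height less than $\lambda$. It does not reach the top of $T$, so it equals $B$. It meets no other side of $S$, because $C$ contains no corner. Let $J$ be its top row.

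In both cases, the sites just above $J$ and at both its ends exist and are white. Remove $J$ from left to right. The perimeter never increases, and it drops by at least 2 at the last site. Since $h|J|<2$, the energy decreases. By (1.2), the SW-cost is at most $h|J|+2<4$. This contradicts terminality. $\square$

### 2.3. Lower bounds

A maximal horizontal or vertical segment of a set $B$ is *anchored* if it contains an end of its line. We call $B$ *admissible* for $\kappa$ if it contains no whole line and, in addition,

- for $\kappa=2$, no site lies on two anchored segments;
- for $\kappa=4$, no segment is anchored.

Subsets of admissible sets are admissible. Put $\pi(j)=\min\{\alpha a+\gamma b:\ a,b\in\mathbb N,\ ab\ge j\}$.

LEMMA 2.5. *(i) An admissible set satisfies $|\partial B|\ge\pi(|B|)$. For $h\le\alpha$, we have $\pi(k)\ge p$.*

*(ii) If $B\cup B'$ is admissible and $|B|\le k<|B'|$, then $|\partial B\cup\partial B'|-h|B|\ge G_\kappa$.*

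*Proof.* (i) Let $a_1$ and $a_2$ count the anchored and the other maximal horizontal segments. Let $b_1$ and $b_2$ count the vertical ones. Then $|\partial B|=a_1+2a_2+b_1+2b_2$, and a site is determined by its two segments. This settles $\kappa=1$ and $\kappa=4$. For $\kappa=1$, one unit is gained if some segment is not anchored. For $\kappa=2$, assume by symmetry that $b_2\ge a_2$. Then

$$|B|\le a_1b_2+a_2b_1+a_2b_2\le(a_1+b_1+2a_2)\,b_2,$$

which gives the claim.

If $\alpha a+\gamma b<p$, then $\alpha a+\gamma b\le\gamma(2\ell-1)$. Hence $ab\le\frac\gamma\alpha b(2\ell-1-b)<k$.

(ii) If $B=\emptyset$, apply (i) to $B'$. This covers the case $h>\alpha$. Otherwise it suffices to prove $|\partial B\cup\partial B'|\ge p+2$. Let $Y=B'\setminus B$, and let $j$ be the number of bonds between $B$ and $Y$. Then

$$|\partial B\cup\partial B'|\ge|\partial(B\cup Y)|+j=|\partial B|+|\partial Y|-j.$$

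For $j\ge2$ we conclude by (i). For $j\le1$ we use $(a+a'-1)(b+b'-1)\ge ab+a'b'-1$, valid for positive integers. It gives

$$\pi(|B|)+\pi(|Y|)\ge\pi(|B|+|Y|-1)+\alpha+\gamma\ge p+\alpha+\gamma.$$

This suffices unless $\kappa=1$ and $j=1$. In that case the bond between $B$ and $Y$ joins two segments of one line. They are not both anchored, since $B\cup Y$ contains no whole line. This supplies the missing unit. $\square$

Our first consequence holds for any number of labels and any normalized data.

PROPOSITION 2.6. *Let $L$ be arbitrary, $0\le D_i\le1$, $h>0$ and $N\ge2\lceil1/t\rceil+2$. If no ground state is constant, then $\overline m\ge G_1$. In particular $\overline m>1/h+2$ when $h<1/2$.*

*Proof.* Take $\kappa=1$. Let $U_0$ be the least energy of a constant image. Call $\sigma$ *nearly constant* if, for some label $l$, the set $B=\{\sigma\ne l\}$ is admissible and $|B|\le k$. Since $h\sqrt k\le2$, such an image satisfies $U(\sigma)\ge U_0+2\sqrt{|B|}-h|B|\ge U_0$. It is therefore not a ground state.

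A path from the best constant image to a ground state thus contains a move from a nearly constant $\sigma$ to an image $\rho$ which is not nearly constant. Put $E=n(\sigma)\cup n(\rho)$, so that $H(\sigma,\rho)\ge U_0+|E|-h|B|$.

Suppose that $H(\sigma,\rho)<U_0+G_1$. Then $|E|<G_1+hk\le N$, so some row and some column contain no bond of $E$. On their union, $\sigma$ equals $l$ and $\rho$ equals some label $l'$. Let $B'=\{\rho\ne l'\}$. Then $B\cup B'$ contains no whole line, and hence $|B'|>k$. As $\partial B\cup\partial B'\subset E$, Lemma 2.5 (ii) gives a contradiction. $\square$

We now show that moves made elsewhere in the image cannot help to recover a missing non dominant region.

LEMMA 2.7. *Let $R$ be a block image with $r\ge40/t$. Let $C$ be a black region of type $\kappa$, and $\tau=R\setminus C$. For two images $A,A'$, put $B=A\cap C$ and $B'=A'\cap C$. Assume that*

$$|B|\le k,\qquad H(A,A')<U(\tau)+G_\kappa,$$

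*and that either $A'=A$ or $C$ is not dominant. Then $B\cup B'$ is admissible, and*

$$H(A,A')-U(\tau)\ge|\partial B\cup\partial B'|-h|B|.$$

*Proof.* Put $s=\lfloor r/3\rfloor\ge13/t$, $E=\partial A\cup\partial A'$ and $Z=(A\triangle R)\setminus C$. Then $D(A)-D(\tau)=|Z|-|B|$. The set $\partial R$ is the disjoint union of $\partial\tau$ and $\partial C$.

*First step: the bonds which account for $\partial\tau$.* The *transversal* of a bond of $\partial R$ is the segment of $2s$ sites centred on it. Its inner half lies in $R$ and its outer half in $S\setminus R$. Parallel transversals are disjoint. Call a transversal *spoilt* if it contains at least $s$ sites of $Z$. Let $v$ and $v'$ count the spoilt transversals of $\partial\tau$ and of $\partial C$. Then $v+v'\le2|Z|/s$.

A transversal of $\partial\tau$ avoids $C$. If it is not spoilt, its inner half meets $A$ and its outer half meets $S\setminus A$. It then contains a bond of $\partial A$ whose endpoint in $A$ is the one nearer to the inner end. We *mark* one such bond. Let $u$ be the number of unmarked bonds of $E$. Then $|\partial A|\ge|\partial\tau|-v$ and

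$$H(A,A')-U(\tau)\ge u-v+h|Z|-h|B|.\tag{2.5}$$

By (2.2), $u+(h-2/s)|Z|<11/t$. Therefore

$$u<11/t<s,\qquad |Z|<13/t^2,\qquad v<2/t.\tag{2.6}$$

*Second step: no large set is relabelled.* Let $W$ be the union of $C$ and of the adjacent regions. It is a component of $S\setminus\tau$. A *run* is a maximal horizontal or vertical segment of $W$. It is *clean* if it contains no unmarked bond of $E$. A site of $W$ is *exceptional* if neither of its two runs is clean. At most $u$ runs are not clean. So there are at most $u^2/4<31/t^2$ exceptional sites, and a segment of exceptional sites has length at most $u$.

The marked bonds of a run lie on the transversals at its two ends. A clean run therefore consists of a middle part and at most two end parts. Each end part has fewer than $s$ sites and lies in $A\setminus C$. On the middle part the pair $(1_A,1_{A'})$ is constant, and we call its value the *phase* of the run.

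A row or column of a block is *central* if it is not among the first $s$ or the last $s$. Since $r-2s>u$, each block of $W$ has a central row and a central column on clean runs. Such runs cross in their middle parts, so they have the same phase. Adjacent blocks of $W$ share a clean central run. Hence all clean central runs have a common phase $\varphi$.

We claim that

$$(1_A,1_{A'})(x)=\varphi\quad\text{for every non exceptional }x\in(W\setminus A)\cup C.\tag{2.7}$$

Such a site $x$ lies in the middle part of a clean run. In the block of $x$, this run crosses a clean central run at a site $y$ of its own middle part. So $y$ has the same value as $x$, and $y\in(W\setminus A)\cup C$. Thus $y$ also lies in the middle part of the central run, which proves (2.7).

The first coordinate of $\varphi$ is 0, since otherwise $|B|\ge r^2-31/t^2>k$. Suppose that $\varphi=(0,1)$. Then $A'\ne A$, so $C$ is not dominant. Areas of regions being multiples of $r^2$, we have $\nu(C)\ge|C|+r^2$. By (2.7), $D(A')\ge\nu(C)-|Z|-31/t^2$, whereas $D(\tau)=|C|$. Using (2.6), we get

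$$H(A,A')-U(\tau)\ge-v+h\,(r^2-44/t^2)>11/t,$$

which contradicts the hypothesis. Hence $\varphi=(0,0)$, and all sites of $B\cup((A'\setminus A)\cap W)$ are exceptional.

In particular, the segments of $B\cup B'$ have fewer than $s$ sites. An anchored one lies in a block on the border, and two anchored ones can meet only in a corner block. So $B\cup B'$ is admissible.

*Third step: counting.* A bond of $\partial B\cup\partial B'$ with both endpoints in $C$ is an unmarked bond of $E$. Any other one belongs to $\partial C$ and has an endpoint $x\in B\cup B'$. Consider the segment formed by $x$ and the outer half of the transversal of this bond.

If this segment contains a bond of $E$, that bond is unmarked, is not inside $C$, and belongs to no other such segment. If it contains none, $(1_A,1_{A'})$ is constant on it and differs from $(0,0)$. The value $(0,1)$ would give a segment of $s+1$ exceptional sites, which is impossible. So the segment lies in $A$, and the transversal is spoilt.

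Thus $|\partial B\cup\partial B'|\le u+v'$. Since $v+v'\le h|Z|$, (2.5) gives the result. $\square$

## 3. Comparison of the two dynamics

THEOREM 3.1. *Let $R$ be a block image, $D(A)=|A\triangle R|$ and $r\ge40/\min(h,1/2)$. Write $\kappa=\kappa(R)$ and $\overline\kappa=\overline\kappa(R)$. Then $R$ is a ground state, and the following holds.*

*(i) If $h<1/2$, then*

$$\Gamma_\kappa\le m\le\Gamma_\kappa^+,\qquad \Gamma_{\overline\kappa}+2\le\overline m\le\Gamma_{\overline\kappa}^++2.$$

*Thus $m=\Gamma_\kappa$ if $\kappa\ne2$, and $\overline m=\Gamma_{\overline\kappa}+2$ if $\overline\kappa\ne2$.*

*(ii) If $\overline\kappa<\kappa$ and $h<1/2$, then $\overline m<m$.*

*(iii) If $\overline\kappa=\kappa$, then $\overline m>m$, with no upper restriction on $h$.*

*Proof.* *Bounds on $m$.* We use the parameters attached to $\kappa$, and first assume $h\le\alpha$. Correct the regions one after another by Lemma 2.3 (b). This shows that $R$ is a ground state and that $m\le\Gamma_\kappa^+$.

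Conversely, let $C$ be a region of type $\kappa$, say black, and $\tau=R\setminus C$. A single site path from $\tau$ to $R$ visits an image $A$ with $|A\cap C|=k$. If $U(A)<U(\tau)+\Gamma_\kappa$, Lemma 2.7 applies with $A'=A$. Together with Lemma 2.5 (i) it gives $U(A)-U(\tau)\ge p-hk$, a contradiction. So $m\ge\Gamma_\kappa$.

For $h>\alpha$, the image $R$ remains a ground state, and we use the paths built for the value $\alpha$. They only correct wrong sites, so increasing $h$ lowers every later state relative to the starting one. At $h=\alpha$ we have $\Gamma_\kappa^+=1,3,2$ for $\kappa=1,2,4$. Hence

$$m<\alpha+\gamma=G_\kappa\qquad\text{for }h>\alpha.\tag{3.1}$$

*Lower bound on $\overline m$.* We show that $\overline m\ge G_{\overline\kappa}$. Every non empty union $K$ of blocks satisfies $|\partial K|\le4|K|/r<h|K|$, so neither constant image is a ground state. Proposition 2.6 therefore settles $\overline\kappa=1$.

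Otherwise let $C$ be a non dominant region of type $\overline\kappa$, say black, and use the parameters attached to $\overline\kappa$. A path from $\tau=R\setminus C$ to $R$ contains a move with $|A\cap C|\le k<|A'\cap C|$. By Lemmas 2.7 and 2.5 (ii), its level cannot be less than $U(\tau)+G_{\overline\kappa}$.

*Upper bound on $\overline m$.* Let $h<1/2$, and let $A$ be terminal for the budget $\Gamma_{\overline\kappa}^++2\ge4$. By Lemma 2.3, we may assume that $A$ agrees with $R$ on all regions of type at most $\overline\kappa$.

Call the other regions *deep*. They are dominant and contain no corner. No two are adjacent: two adjacent dominant regions make up all of $S$, and so one of them contains a corner. By Lemma 2.4, we may thus assume that each deep region is entirely right or entirely wrong in $A$.

Suppose that a deep region $C$, say black, is wrong. Let $K$ be the component of $S\setminus A$ containing it. It is a union of wrong black regions and of right white regions. Each of these white regions is adjacent to one of these black regions. By dominance,

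$$|K\setminus R|\le\sum_{C'\subset K\cap R}\nu(C')\le|K\cap R|,$$

where the sum runs over regions. Hence $D(A\cup K)\le D(A)$. Moreover $\partial(A\cup K)=\partial A\setminus\partial K$. The move to $A\cup K$ therefore has SW-cost zero, and it lowers $U$ by at least $|\partial K|$. Terminality forces $K=S$, so that $A$ leads to the black image $S$. But a white region $C''$ adjacent to $C$ is not deep. By Lemma 2.3, $S$ leads to $S\setminus C''$, whose energy is smaller since $|\partial C''|<h|C''|$. This contradiction shows that $A=R$.

*Conclusion.* Assertion (i) is proved. For $h<1/2$, (2.1) gives $\Gamma_2-\Gamma_1\ge1/h>2$, because $x$ is the same for both types. It also gives $\Gamma_4-\Gamma_2\ge2/h+1-h/2>3$. This proves (ii). Finally, $G_\kappa>\Gamma_\kappa^+$ for $h\le\alpha$, which with (3.1) proves (iii). $\square$

The order $1/r$ of the threshold cannot be lowered. If $hr<4$, an image with an isolated interior block is not a ground state.

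Here are two examples, for $40/r\le h<1/2$. If every region contains a corner, as in a half black and half white image, then $\overline m=m+2$ exactly. For a black square inside a white frame, $m=\Gamma_4$. We then have $\overline m=\Gamma_4+2$ if the square covers less than half of the image, and $\overline m=\Gamma_1+2$ otherwise. So $\overline m$ falls from about $4/h$ to about $1/h$ when the square reaches half of the area.

Gaudron's question concerns a whole interval $[0,h_0]$, including values of $h$ below the range of Theorem 3.1. The next theorem covers these values for a band with two margins.

THEOREM 3.2. *Let $w\ge7$ and $N\ge100w$ be integers. Let $R$ be black except on the first $w$ and the last $w$ columns, and let $D(A)=|A\triangle R|$. Then*

$$\overline m(h)<m(h)\qquad\text{for all }0\le h\le1/3,$$

*and the non constant image $R$ is the unique ground state for $h>1/w$.*

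*Proof.* Count in each row the horizontal boundary bonds and the data term. A row with no boundary bond costs at least $2hw$, a row with one costs at least $1+hw$, and any other row costs at least 2. It follows that $S$ is a ground state for $hw\le1$, and that $R$ is the only one for $hw>1$.

*Lower bound on $m$.* Put $c=1+\min(1,hw)$. We claim that, if $|A\cap R|=j\le N^2/16$, then

$$U(A)-U(\emptyset)=|\partial A|+h|A\setminus R|-hj\ge2\sqrt{cj}-hj.\tag{3.2}$$

If $A$ contains a whole row, every column of $R$ not contained in $A$ has a boundary bond, and $|\partial A|\ge N-2w-j/N$. If $A$ contains a whole column of $R$, then likewise $|\partial A|\ge N-j/(N-2w)$. Both bounds exceed $0.9N\ge2\sqrt{cj}$.

Otherwise, let $A\cap R$ meet $a$ rows and $b$ columns. Each of these columns has a boundary bond. Each of these rows has two, or has one together with $w$ sites of $A\setminus R$. Thus $|\partial A|+h|A\setminus R|\ge ca+b\ge2\sqrt{cj}$, and (3.2) holds.

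A single site path from $\emptyset$ to the ground state meets every such value of $j$. Choose $j=\lfloor N^2/36\rfloor$ if $h\le6/N$, and $j=\lfloor c/h^2\rfloor$ otherwise. In the second case, write the right side of (3.2) as $c/h-h(\sqrt c/h-\sqrt j)^2$. We obtain

$$m\ge N/6-1\quad(h\le6/N),\qquad m\ge c/h-h^3\quad(h>6/N).\tag{3.3}$$

*The case $h\le6/N$.* The direct move from any image to $S$ has SW-cost at most $hD(S)=2hwN$. So $\overline m\le12w<N/6-1$.

*The case $6/N<h\le1/w$.* Let $A$ be terminal for the budget $w+6$. We apply Lemma 2.4 to the rectangle $R$.

If $A$ does not lead to $A\cup R$, then $A\cap R$ lies within the $\lambda-1$ columns next to each margin. Hence $|A\cap R|\le4N/h\le2N^2/3$, and $D(A)\ge D(S)$. So $A$ leads to $S$ by one move of cost zero.

Otherwise we may assume $A\supset R$. Blacken one margin site by site, row after row from the top, and then the other. Each completed row in which something changed loses a horizontal boundary bond, and adds at most $hw\le1$ to the data term. At any time, the current margin has at most $w+1$ new boundary bonds, and the current row adds at most 1 to the data term. So each margin is filled with M-cost at most $w+2$ and without raising the energy. By the proof of Proposition 1.3, $A$ leads to $S$.

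Thus $\overline m\le w+6$, while (3.3) gives $m\ge w+1/h-h^3>w+6$.

*The case $1/w<h\le1/3$.* Let $A$ be terminal for the budget $\Gamma_1+2$. Up to symmetry and with the colours exchanged, each margin satisfies Lemma 2.3 (a) for $\kappa=1$. Indeed $\ell\le w$, and $F=N(1-hw)<0$ for a margin. So we may assume that both margins are white.

By Lemma 2.4, either $A$ leads to $R$, or $A=\emptyset$. The latter is excluded, because the move from $\emptyset$ to $S$ has cost zero and lowers the energy. By (2.1) and (3.3),

$$\overline m\le1/h+3-3h/4<2/h-h^3\le m.\qquad\square$$

## 4. Energies based on noisy images

THEOREM 4.1. *Fix a non constant binary pattern of size $M\times M$, and $0\le\varepsilon<1/2$. For $N=Mr$, let $I$ be the block image with this pattern. Let $R$ be obtained by changing each site of $I$ independently with probability $\varepsilon$, and let $D(A)=|A\triangle R|$. Suppose that $h=h_N$ satisfies*

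$$h':=(1-2\varepsilon)h\ge40/r,\qquad h^5N^4\log N\to0.$$

*Then $h'm\to\kappa(I)$ and $h'\overline m\to\overline\kappa(I)$ in probability as $N\to\infty$.*

*Proof.* Let $U^0$ be the energy with data $I$ and weight $h'$, and $U^1$ the energy with data $R$ and weight $h$. Subtract constants so that both vanish at $\emptyset$. Each then has the form $|\partial A|+\sum_{i\in A}\phi_i$ with $|\phi_i|\le h$. Moreover $U^1(A)-U^0(A)=h\sum_{i\in A}\xi_i$, where the $\xi_i$ are independent and centred, and each takes values in an interval of length 2.

Fix one of the two dynamics, and let $\mu^0,\mu^1$ be its critical constants for the two energies. For Metropolis, we define terminal images with the M-cost. We take $N$ large. By Theorem 3.1, $1/h\le\mu^0\le5/h'\le N$.

*Terminal images have short boundaries.* Take the budget $b=1/(2h)$. Tile $S$ by squares of side $q=\lfloor1/(10h)\rfloor$, truncated at the border. For either energy, whitening a tile site by site, row after row, has cost at most $4q+hq^2+4\le b$. It lowers the energy if the tile contains more than $5q$ bonds of $\partial A$. There are at most $4N^2/q^2$ tiles, and at most $2N^2/q$ bonds between tiles. So every terminal image, and in particular every ground state, satisfies $|\partial A|\le22N^2/q\le242hN^2$.

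*The noise is small on images with short boundaries.* Put $P=\lceil250hN^2\rceil$ and

$$\delta=\max\{|U^1(A)-U^0(A)|:\ |\partial A|\le P\}.$$

At most $2(2N^2)^P$ images enter this maximum. By Hoeffding's inequality, $|\sum_{i\in A}\xi_i|$ exceeds $4N\sqrt{P\log N}$ with probability at most $2N^{-8P}$. Hence, with probability tending to one,

$$h\delta=O\big((h^5N^4\log N)^{1/2}\big)=o(1).$$

*Comparison.* Let $\{j,j'\}=\{0,1\}$, and assume $\mu^j\le hN^2$. Let $A$ be terminal and $A^*$ a ground state, both for $U^{j'}$. By passing through a ground state of $U^j$, we join $A$ to $A^*$ by a path whose energies (or levels) for $U^j$ are at most $\max(U^j(A),U^j(A^*))+\mu^j$. All images on this path have perimeter at most $P$. Its cost for $U^{j'}$ is therefore at most $\mu^j+2\delta$. Hence

$$\mu^{j'}\le\max(b,\ \mu^j+2\delta).$$

Apply this first with $j=0$, which also gives $\mu^1\le hN^2$, and then with $j=1$. Since $\mu^0>b$, we get $|\mu^1-\mu^0|\le2\delta$. Theorem 3.1 and (2.1) complete the proof. $\square$

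## 5. Conclusion

For binary block images with the Hamming data term and $40/r\le h<1/2$, both dynamics are limited by the recovery of a missing region. Metropolis must nucleate that region. Swendsen-Wang can avoid this when the region is dominant, by relabelling it together with its neighbours and then nucleating the neighbours. It is faster exactly when this lowers the largest type to be nucleated. Otherwise its critical constant exceeds that of Metropolis by 2, or by an amount between 1 and 3 for the type 2.

These results concern the exponents obtained as $\beta\to\infty$ for a given image. We have not determined the last unit for the type 2, the analogue of Theorem 3.1 for three or more labels, or the effect of noise at fixed $h$.
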